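# On the Cost of Freezing the Relay Set in Cognitive Radio Networks With Cooperating Secondary Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kulkarni and Banerjee analyzed a cognitive radio network in which $L$ secondary users (SUs) retransmit failed packets of a primary user (PU). Their analysis freezes the set of relays at the first reception of a packet. In this paper, we determine how much this restriction can cost in their symmetric Rayleigh fading model with slot-by-slot decoding.

First, suppose that SUs do not interfere with the PU. Over all networks in which frozen all relay cooperation has primary throughput at most $\delta$, the supremum of the optimal primary throughput is $2/5+\Theta(\sqrt{\delta\ln(1/\delta)})$ as $\delta\to0$.

Second, let SUs use random access with individual imperfect sensing, and count their throughput in idle slots. Let $c$, the ratio of decoding threshold to mean relay SNR, grow as all links into the primary destination weaken in proportion. If relays may join during retransmissions, any $L\gg c$ attains the limiting optimal stable throughput region. With a frozen set, there is a sharp threshold at $\ln L\sim\tau$, where $\tau$ is an explicit multiple of $c/\ln c$. Below it, the PU and the SUs cannot both have non-vanishing throughput, however the common access probability is adapted to feedback. At fixed secondary load, the mean primary delay has a second threshold at $2\tau$.

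## I. Introduction

A secondary user that relays primary traffic shortens the busy periods of the primary queue and so gains idle slots for itself [2], [3]. In [1], Kulkarni and Banerjee studied this exchange with many SUs and imperfect sensing. In their all relay cooperation (ARC) method, the SUs that decode a failed PU packet retransmit it together with the PU until it is acknowledged. They also studied two variants that use only the best relay.

Further SUs could decode the retransmissions and join in. The authors of [1] exclude this to keep the analysis tractable, and present their throughput as a lower bound. We say that their relay set is *frozen*. They leave open how far the bound is from the best possible performance.

The answer depends on rare events. A packet that happens to reach few relays keeps those few relays, and it blocks the queue until they succeed. Misdetections make this much more likely, because a handful of interfering SUs can prevent almost all others from decoding.

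### A. Main results

All results concern the symmetric model of [1], stated in Section II. Our contribution is as follows.

- **Primary throughput without secondary interference.** We prove that $2/5$ is a sharp universal threshold (Theorem 1). If any protocol supports a primary rate of $2/5+s$, then ARC supports a rate of order at least $s^2/\ln(e/s)$, and this order is tight as $s\to0$. In contrast, there are networks in which the optimum exceeds $2/5$ and ARC has arbitrarily small throughput.
- **Stable throughput region.** For a deeply shadowed primary destination ($c\to\infty$), we find the limiting optimal region over random access protocols, counting secondary throughput in idle slots (Theorem 3). Any $L\gg c$ attains it with overhearing, or with reliable cooperative sensing. Frozen protocols with individual imperfect sensing need $L=\exp(\Theta(c/\ln c))$, and we find the constant in the exponent. The lower bound covers all three methods of [1] and every feedback-based choice of the common access probability.
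- **Service time and delay.** In the same regime, with individual sensing and fixed secondary load, the $k$th moment of the ARC service time has its threshold at $k$ times this exponent (Theorem 2). Between the first two thresholds, ARC has asymptotically optimal throughput and exponentially large mean delay.

### B. Related work

Fanous and Ephremides [3] studied relaying by many SUs with distributed space-time codes under perfect sensing. The model of [1] adds sensing errors to the relaying phase. Outer bounds for cooperative cognitive networks with one secondary pair appear in [4], [5].

Letting relays overhear retransmissions is not our idea. It is described in [1] and goes back at least to Zhao and Valenti [6]. The closest comparison we know is by Chiu, Wu and Li [7], who showed that overhearing can greatly raise the diversity of cooperative ARQ. Tseng and Wu [8] obtained a related result for amplify-and-forward relays. These works study diversity without secondary traffic or sensing errors. We bound the worst-case loss in stable throughput and the number of relays needed.

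A success probability that is drawn once and then held fixed is a known cause of heavy-tailed retransmission times [9], [10]. We use this mechanism, and our contribution is to find the sharp thresholds it produces here. Our bound for adaptive access gives the SUs side information about the primary queue, as Stahlbuhk, Shrader and Modiano did for a collision channel [11].

### C. Organization

Section II gives the system model, and Section III defines the cooperation methods and the optimal benchmark. Section IV treats primary throughput without secondary interference. Section V treats imperfect sensing. Section VI gives a numerical example and Section VII concludes. Two estimates are derived in the appendices.

## II. System model

### A. Stable throughput

Time is slotted. The PU queue starts empty and evolves as
$$Q^{t+1}=[Q^t-Y^t]^++X^t,$$
where the arrivals $X^t$ are independent Bernoulli variables with mean $\lambda_P$. The PU sends its oldest packet whenever its queue is non-empty. It removes the packet only when its destination $D$ decodes it. Feedback is immediate, error-free and heard by all. The $L$ SUs are half-duplex and always backlogged.

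We call the queue stable if $\mathbb E[Q^t]/t\to0$. This is weaker than the definition in [1], which strengthens our converses. In our constructions, the service times $T$ are independent and identically distributed. The queue is then stable in both senses if $\lambda_P<\mu_P=1/\mathbb E T$, and a fraction $1-\lambda_P/\mu_P$ of the slots is idle.

### B. Physical layer model

Channels are Rayleigh, independent across links and slots. As in [1], the mean gains are:

- $\sigma_{PD}^2$ from the PU to $D$, and $\sigma_{SD}^2$ from an SU to $D$;
- $\sigma_{PS}^2$ from the PU to an SU, and $\sigma_{SS}^2$ between SUs;
- $\sigma_{SR}^2$ from an SU to a secondary receiver.

The transmit powers are $P_P$ and $P_S$, and the noise power is $\sigma_N^2$. Copies of one packet add in power at a receiver, and other signals are treated as noise. A receiver decodes if its SINR in the current slot exceeds $\beta$. Put
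$$c=\frac{\beta\sigma_N^2}{P_S\sigma_{SD}^2},\qquad a=\frac{P_P\sigma_{PD}^2}{P_S\sigma_{SD}^2}.$$

Let $H$ be a unit exponential variable, and let $\Gamma_n,\Gamma'_m$ be sums of $n$ and $m$ unit exponentials, all independent. With $n$ relays and $m$ interferers, $D$ decodes with probability
$$\mathcal U(n,m)=\Pr[aH+\Gamma_n>c+\beta\Gamma'_m]. \tag{1}$$
We write $u_n=\mathcal U(n,0)$.

With $m$ interferers and no relays, listening SUs decode independently with probability $w\theta^m$, where
$$w=\exp\Big(-\frac{\beta\sigma_N^2}{P_P\sigma_{PS}^2}\Big),\qquad \theta=\Big(1+\frac{\beta P_S\sigma_{SS}^2}{P_P\sigma_{PS}^2}\Big)^{-1}.$$
Relays can only increase this probability.

### C. Spectrum sensing and access

Under individual sensing (IS), SUs sense independently, with detection probability $p_d>0$ and false alarm probability $p_f<1$. Under cooperative sensing (CS), they use one common decision with probabilities $p_d^*>0$ and $p_f^*$. Sensing errors are independent across slots and independent of the gains above.

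An SU that has the current PU packet is a *holder*. A non-holder that senses the PU as active may listen. One that senses it as silent sends its own packet with probability $q$, independently of the other SUs.

As in [1], secondary packets are counted only in slots in which the PU is idle. We write $\Lambda$ for the upper limit of their expected number per slot, summed over all SUs. Under IS, an idle slot yields on average [1], [3]
$$R(q)=Lq'v\Big(1-\frac{\beta q'}{1+\beta}\Big)^{L-1}, \tag{2}$$
where $q'=(1-p_f)q$ and $v=\exp(-\beta\sigma_N^2/(P_S\sigma_{SR}^2))$. Under CS, one sets $q'=q$ and multiplies by $1-p_f^*$. For large $L$, expression (2) is maximized at $Lq'=(1+\beta)/\beta$, and the maximum tends to
$$\Lambda_0=\frac{v(1+\beta)}{e\beta}.$$

## III. Cooperation methods and optimal benchmark

### A. Methods of cooperation

A *protocol* chooses a common access probability $q_t$ for each slot $t$. This choice may depend on the whole past, including past queue lengths, but not on the latest arrival $X^{t-1}$. The protocol also decides which detecting SUs listen, and whether each holder relays, stays silent or discards the packet. These decisions may use current channel gains.

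We distinguish the following protocols.

1. **Frozen protocols.** Until a packet first has a holder, every detecting SU listens. After that slot, no SU acquires the packet. All three methods of [1] are frozen.
2. **ARC.** This is the frozen protocol with constant $q$ in which all holders always relay. Under CS, secondary access is suspended while there is a holder [1].
3. **Overhearing ARC (O-ARC).** This is ARC with one change: detecting non-holders keep listening, and they become holders when they decode.

Consider a slot in which the PU transmits and there is no holder. Let $\bar s_{na}$ be the probability that nobody decodes. Let $s_{ps,n}$ be the probability that $D$ fails and exactly $n$ SUs decode. Let $s_{a,n}$ be the success probability of a later slot with $n$ holders. For ARC, [1, Claim 1] gives
$$\frac1{\mu_P}=\frac{1+\sum_{n=1}^L s_{ps,n}/s_{a,n}}{1-\bar s_{na}}. \tag{3}$$

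### B. Optimal primary throughput

Let $\mu^*$ be the primary throughput of O-ARC with $q=0$.

**Claim 1.** *No protocol is stable if $\lambda_P>\mu^*$.*

*Proof:* Give each packet its own sequence of gains and sensing outcomes, one set for each slot of its service. This does not change the law of the system. Run the given protocol and O-ARC with $q=0$ on the same sequence.

Suppose that the holders under the protocol form a subset of those under O-ARC, as they do initially. Then $D$ and every O-ARC non-holder have at least as large an SINR under O-ARC. So the inclusion persists, and O-ARC delivers the packet no later.

The service times of the protocol therefore dominate independent variables with mean $1/\mu^*$. By the renewal theorem, its expected number of departures in $t$ slots is at most $(\mu^*+o(1))t$. ∎

## IV. Throughput analysis – No secondary interference

Let $\mu_A$ be the throughput of ARC with $q=0$. With perfect detection, it is also the throughput for every $q$. Define
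$$\Psi(\delta)=\sup\{\mu^*:\mu_A\le\delta\}.$$
The supremum is over all $L$, powers, mean gains, thresholds and sensing parameters, under IS or CS.

**Theorem 1.** *There are absolute constants $\kappa_1,\kappa_2,\delta_0>0$ such that, for $0<\delta\le\delta_0$,*
$$\frac25+\kappa_1\sqrt{\delta\ln\frac1\delta}\ \le\ \Psi(\delta)\ \le\ \frac25+\kappa_2\sqrt{\delta\ln\frac1\delta}.$$
*The lower bound is attained by networks with perfect sensing.*

The value $2/5$ corresponds to a mean service time of $5/2$ slots. One slot reaches the relays, the second succeeds with probability one half, and a third completes the delivery if needed. We show that ARC can collapse up to this point and not beyond it.

Put $(\alpha,\rho)=(1,p_dw)$ under IS and $(\alpha,\rho)=(p_d^*,w)$ under CS. In a slot without holders, the number of SUs that decode is $N\sim\mathrm{Bin}(L,\rho)$ with probability $\alpha$, and is zero otherwise. Thus
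$$s_{ps,n}=(1-u_0)\alpha\Pr[N=n],\qquad s_{a,n}=u_n.$$

For $y\ge0$, let $K_y$ be a Poisson variable with mean $y$ and mass function $f_y$. Put
$$F_y(n)=\Pr[\Gamma_n>y]=\Pr[K_y<n].$$
For $y>0$, dividing term by term gives
$$\frac{F_y(n)}{f_y(n)}=\sum_{j=1}^n\frac{n(n-1)\cdots(n-j+1)}{y^j}. \tag{4}$$
The letter $C$ denotes absolute constants, which may change between occurrences.

### A. Upper bound

The main step turns a bound on the mean of $u_N$ into a bound on the mean of its reciprocal. It is proved in Appendix B.

**Claim 2.** *If $N$ is binomial, $s>0$ and $\mathbb E u_N-u_0\ge\frac12+s$, then*
$$\mathbb E[u_N^{-1};N\ge1]\le Cs^{-2}\ln(e/s).$$

*Proof of the upper bound in Theorem 1:* Suppose that $\mu^*=2/5+s$ with $s>0$. We show that
$$\mu_A\ge\frac{s^2}{C\ln(e/s)}. \tag{5}$$
Every slot succeeds with probability at least $u_0$, so $\mu_A\ge u_0$. We may therefore assume $u_0\le s/3$.

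Under O-ARC, $\Pr[T=1]=u_0$ and $\Pr[T\le2]\le2u_0+\alpha\mathbb E u_N$. Hence
$$\frac1{\mu^*}\ge1+\Pr[T>1]+\Pr[T>2]\ge3-3u_0-\alpha\mathbb E u_N.$$
Since $\mu^*\le1$, we also have
$$\frac1{\mu^*}=\frac52-\frac{5s}{2\mu^*}\le\frac52-\frac{5s}2.$$
Together these give
$$\alpha(\mathbb E u_N-u_0)\ge\frac12+\frac{5s}2-4u_0\ge\frac12+s. \tag{6}$$

As $\mathbb E u_N-u_0\le\Pr[N\ge1]$, it follows that $1-\bar s_{na}\ge\alpha\Pr[N\ge1]\ge1/2$. By (3),
$$\frac1{\mu_A}\le2+2\,\mathbb E[u_N^{-1};N\ge1].$$
Claim 2 applies by (6) and proves (5).

Now let $\mu_A\le\delta\le1/2$. Either $s\le\sqrt\delta$, or $\ln(e/s)\le2\ln(1/\delta)$. In both cases $s\le C\sqrt{\delta\ln(1/\delta)}$. ∎

### B. Matching construction

*Proof of the lower bound in Theorem 1:* Take perfect sensing, fix a large $c$, and put $x=c+2$. Let $L\to\infty$ with $w=x/L$ and $a=1/L$, changing only $\sigma_{PS}^2$ and $\sigma_{PD}^2$. Then $N$ converges in law to $K_x$, $u_0\to0$, and $u_n\to F_c(n)$.

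*1) ARC:* For $1\le n\le c/2$, equation (4) gives $F_c(n)\le(2n/c)f_c(n)$. Also $f_x(n)\ge e^{-2}f_c(n)$. By (3),
$$\liminf_{L\to\infty}\frac1{\mu_A}\ge\sum_{1\le n\le c/2}\frac{f_x(n)}{F_c(n)}\ge\frac{c}{2e^2}\ln\frac c2. \tag{7}$$

*2) O-ARC:* In a slot with at least one holder, each listener decodes with probability at least $\exp(-\beta\sigma_N^2/(P_S\sigma_{SS}^2))$. This bound does not depend on $L$. So after such a slot, a fixed fraction of the SUs are holders with probability tending to one.

It follows that, from any state with a holder, the packet is delivered within two slots with probability $1-o(1)$, uniformly in the state. The mean remaining time from $n\ge1$ holders is then at most $2-u_n+o(1)$. Adding the wait for the first holder,
$$\limsup_{L\to\infty}\frac1{\mu^*}\le\frac1{1-e^{-x}}+2-\Pr[K_x>K'_c], \tag{8}$$
where $K'_c$ is an independent Poisson variable with mean $c$.

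Write $K_x=K_c+K_2$ with independent summands. By symmetry,
$$\Pr[K_x>K'_c]\ge\frac12+\Big(\frac12-e^{-2}\Big)\Pr[K_c=K'_c].$$
By Chebyshev's inequality, $f_c$ puts mass at least $3/4$ on at most $5\sqrt c$ points. The Cauchy–Schwarz inequality then gives $\Pr[K_c=K'_c]\ge9/(80\sqrt c)$.

For large $c$, and $L$ large enough in terms of $c$, (7) and (8) therefore yield
$$\mu_A\le\frac{20}{c\ln c},\qquad \frac1{\mu^*}\le\frac52-\frac1{30\sqrt c}.$$
Choose $c$ with $c\ln c=20/\delta$. Then $c^{-1/2}$ has order $\sqrt{\delta\ln(1/\delta)}$, which completes the proof. ∎

## V. Throughput analysis – Imperfect sensing

We now allow secondary transmissions to hit the PU. Throughout this section, $a,\beta,v,w,\theta,p_d,p_f$ are fixed, with $0<p_d<1$, and $c\to\infty$. Thus $D$ is increasingly shadowed from both the PU and the SUs. The number $L$ depends on $c$. Put
$$c_1=\frac c{\max(1,a)},\qquad \tau=\frac{c_1\ln(1/\theta)}{\ln c},\qquad \ell=\lim_{c\to\infty}\frac{\ln L}{\tau}, \tag{9}$$
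where we assume that the limit exists in $[0,\infty]$.

We call CS *reliable* if $p_d^*\to1$ and $p_f^*\to0$. The majority rule of [1] is reliable if $p_f<1/2<p_d$ and $L\to\infty$.

We use three consequences of (1). First,
$$u_0\to0,\qquad e^{-c_1}\le u_1\le(1+c_1)e^{-c_1}. \tag{10}$$
Second, by a Chernoff bound,
$$u_L\le e^{-\Omega(c)}\quad\text{if }\limsup L/c<1. \tag{11}$$
Third, suppose that at least $n_0>2c$ holders relay and the mean number of interferers is at most $g$. By Markov's inequality,
$$\Pr[D\text{ fails}]\le\Pr[\Gamma_{n_0}\le n_0/2]+\frac{\beta g}{n_0/2-c}. \tag{12}$$
For fixed $g$, this tends to zero if $n_0/c\to\infty$.

### A. Primary user service time

Consider a slot in which the PU transmits and there is no holder. In this section, $M$ denotes the number of interferers and $N$ the number of SUs that decode. Under IS, $M\sim\mathrm{Bin}(L,\varepsilon)$ with $\varepsilon=(1-p_d)q$. Given $M=m$,
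$$N\sim\mathrm{Bin}(L-m,\rho_m),\qquad \rho_m=\frac{p_dw\theta^m}{1-\varepsilon}\in[p_dw\theta^m,\ \theta^m]. \tag{13}$$

We say that the packet is *trapped* if $D$ fails and $N=1$. Under a frozen protocol, a trapped packet is delivered in each later slot with conditional probability at most $u_1$.

**Claim 3.** *Assume IS, $L\ge c/2$ and $\ell<\infty$, and fix $0<g_1\le g_2$. Let $\xi$ be the least trapping probability over $g_1\le Lq\le g_2$. Then*
$$\xi\ge\exp\big(-(\ell+o(1))c_1\big).$$

*Proof:* Take
$$m=\Big\lceil\frac{\ln L}{\ln(1/\theta)}\Big\rceil=(\ell+o(1))\frac{c_1}{\ln c}.$$
Then $\theta/L\le\theta^m\le1/L$, and $m\le L/2$ for large $c$. By (13),
$$\Pr[N=1\mid M=m]\ge\frac L2\cdot\frac{p_dw\theta}L\Big(1-\frac1L\Big)^{L-1}\ge\frac{p_dw\theta}{2e}.$$
Given the interferers, $D$ fails independently of $N$, with probability at least $1-u_0\to1$. Finally, for large $c$,
$$\Pr[M=m]\ge\Big(\frac{L\varepsilon}m\Big)^m(1-\varepsilon)^L\ge\Big(\frac{(1-p_d)g_1}m\Big)^me^{-2g_2}.$$
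The claim follows because $m=o(c)$ and $m\ln m\le m\ln c=(\ell+o(1))c_1$. ∎

**Theorem 2.** *Fix $g>0$ and an integer $k\ge1$, and let $q=\min(1,g/L)$.*

*(a) If $L/c\to\infty$, then $\mathbb E T^k\to2^k$ for O-ARC with IS, and for ARC with reliable CS.*

*(b) For ARC with IS, $\mathbb E T^k\to2^k$ if $\ell>k$, and $\mathbb E T^k\ge e^{\Omega(c)}$ if $\ell<k$.*

*Proof:* *1) O-ARC.* Let $n_0=\lceil\sqrt{Lc}\,\rceil$, so that $c\ll n_0\ll L$. For fixed $m$, any slot has at most $m$ interferers with probability at least $1-g/m$. In that case, the number of holders after the slot stochastically dominates $\mathrm{Bin}(L-m,p_dw\theta^m)$, whatever the state was before.

Letting $c$ and then $m$ grow, we see that a slot leaves at least $n_0$ holders with probability tending to one, uniformly in the state. By (12), any two consecutive slots deliver the packet with probability at least $1-\eta$, where $\eta\to0$. Thus $\Pr[T>2j]\le\eta^j$. Since $\Pr[T=1]\le u_0\to0$, we get $\mathbb E T^k\to2^k$.

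*2) A sufficient condition for ARC.* Suppose that some $n_0$ satisfies
$$n_0/c\to\infty,\qquad \Pr[N\ge n_0]\to1,\qquad \Pr[1\le N<n_0]=o(u_1^k). \tag{14}$$
Write $T=T_1+T_2$, where $T_1$ ends with the first slot in which $D$ or an SU decodes. The variable $T_1$ is geometric with parameter tending to one. The event $T_2=0$ has probability $O(u_0)$. Given $n\ge1$ holders, $T_2$ is geometric with parameter $s_{a,n}$.

For $n\ge n_0$, we have $s_{a,n}\to1$ uniformly by (12). For every $n\ge1$, considering slots without interferers gives $s_{a,n}\ge e^{-2g}u_1$ for large $c$. A geometric variable with parameter $p$ has $k$th moment at most $k!/p^k$. So by (14), the values $n<n_0$ contribute $o(1)$ to $\mathbb E T_2^k$. Hence $T_1$ and $T_2$ both tend to $1$ in $k$th mean, and $\mathbb E T^k\to2^k$.

*3) ARC with reliable CS.* Take $n_0=\lceil Lw/2\rceil$. When the PU is detected, $N\sim\mathrm{Bin}(L,w)$, and otherwise $N=0$. A Chernoff bound gives
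$$\Pr[1\le N<n_0]\le e^{-Lw/8}=o(u_1^k).$$
Since $p_d^*\to1$, condition (14) holds.

*4) ARC with IS and $\ell>k$.* Take $n_0=\lceil c^2\rceil$. Choose $k<\gamma<\ell$ and put $m=\lceil\gamma c_1/\ln c\rceil$. Then
$$\Pr[M>m]\le\frac{g^m}{m!}=\exp\big(-(\gamma-o(1))c_1\big)=o(u_1^k).$$
Given $M\le m$, the variable $N$ dominates $\mathrm{Bin}(L-m,p_dw\theta^m)$. The mean of this binomial is at least $\frac12p_dw\theta Le^{-\gamma\tau}$, which grows faster than every power of $c$. A Chernoff bound gives $\Pr[N<n_0\mid M\le m]\le e^{-c^2}$ for large $c$. So (14) holds.

*5) ARC with IS and $\ell<k$.* If $L\le c/2$, then $\mathbb E T^k\ge\mathbb E T\ge1/u_L$, and (11) applies. Otherwise, Claim 3, Jensen's inequality and (10) give
$$\mathbb E T^k\ge\xi u_1^{-k}\ge\exp\big((k-\ell-o(1))c_1\big).\qquad∎$$

### B. Stable throughput region

We now optimize over protocols. We set $\Lambda=0$ for a protocol that is not stable.

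**Theorem 3.** *Fix $0<\lambda_P<1/2$ and consider the limit $c\to\infty$.*

*(a) Under IS or CS, uniformly over all protocols,*
$$\Lambda\le(1-2\lambda_P)\Lambda_0+o(1). \tag{15}$$
*If $\limsup L/c<1$, no protocol is stable for large $c$.*

*(b) If $L/c\to\infty$, then O-ARC with IS attains (15) for a suitable $q$. So does ARC with reliable CS.*

*(c) Under IS, ARC attains (15) for a suitable $q$ if $\ell>1$. If $\ell<1$, then $\Lambda\to0$ uniformly over all frozen protocols.*

*Proof:* *1) Outer bound.* The departure probability in any slot is at most $u_L$. By (11), this proves the last statement of (a). We may therefore assume $L\ge c/2$ in the rest of the proof.

A stable protocol has $\lambda_Pt-o(t)$ expected departures in $t$ slots. In expectation, at most $u_0t$ of these packets leave in their first slot, and all others occupy at least two slots. So the limiting fraction of idle slots is at most $1-2\lambda_P+u_0$. Each idle slot yields at most $\Lambda_0+o(1)$ by (2). This proves (15).

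*2) Achievability.* Choose $q$ so that $Lq'=(1+\beta)/\beta$. In each case listed, Theorem 2 with $k=1$ gives $\mathbb E T\to2$. The queue is therefore stable for large $c$, and
$$\Lambda=(1-\lambda_P\mathbb E T)(\Lambda_0+o(1))\to(1-2\lambda_P)\Lambda_0.$$

*3) Frozen protocols with $\ell<1$.* For $L\ge2$, equation (2) gives
$$R(q)\le Lq'\exp\Big(-\frac{\beta Lq'}{2+2\beta}\Big).$$
So $R$ is bounded by a constant $R_{\max}$ that does not depend on $L$. Moreover, for any $\eta>0$ there are $0<g_1<g_2$, also independent of $L$, such that $R(q)\le\eta$ whenever $Lq\notin[g_1,g_2]$.

Call slot $t$ *exposed* if $Lq_t\in[g_1,g_2]$ and the queue is empty just before the arrival $X^{t-1}$. This event is independent of $X^{t-1}$. So in an exposed slot, the PU starts a new packet with probability $\lambda_P$, and that packet is trapped with probability at least $\xi$.

Let $A_t$ count the trapped packets and $B_t$ the exposed slots among the first $t$ slots. At most one trapped packet is present at a time, and it leaves with conditional probability at most $u_1$ per slot. Therefore
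$$\lambda_P\,\xi\,\mathbb E B_t\le\mathbb E A_t\le1+u_1t.$$
Every idle slot with $Lq_t\in[g_1,g_2]$ is exposed. Hence
$$\Lambda\le\eta+\frac{R_{\max}u_1}{\lambda_P\xi}.$$
By Claim 3 and (10), $u_1/\xi\le\exp(-(1-\ell-o(1))c_1)\to0$. Since $\eta$ is arbitrary, the proof is complete. ∎

For example, take $L=c^2$, or even $L=e^{\sqrt c}$. The limiting optimal region is then the whole triangle
$$2\lambda_P+\Lambda/\Lambda_0\le1.$$
Under IS, frozen protocols attain no interior point of this triangle. Keeping SUs silent after a negative acknowledgement does not help, because a packet can be trapped in its first slot.

### C. Average PU packet delay

For independent, identically distributed service times, the discrete-time Pollaczek–Khinchine formula [12] gives the mean delay
$$D_P=\mathbb E T+\frac{\lambda_P\,\mathbb E[T(T-1)]}{2(1-\lambda_P\mathbb E T)}.$$
Fix $0<\lambda_P<1/2$ and $q=g/L$. Theorem 2 with $k=1$ and $k=2$ gives the following under IS.

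- For ARC with $1<\ell<2$, we have $\mu_P\to1/2$ but $D_P\ge e^{\Omega(c)}$.
- For ARC with $\ell>2$, and for O-ARC with $L/c\to\infty$, we have $D_P\to2+\lambda_P/(1-2\lambda_P)$.

In [1], delay is evaluated for one SU with perfect sensing by the expression $(1-\lambda_P)/(\mu_P-\lambda_P)$. That expression is the case of geometric $T$. It stays bounded for $1<\ell<2$, so it cannot be extended to this setting even approximately.

## VI. Numerical results and discussion

The collapse occurs at finite parameter values. We take $\beta=0.1$, $P_P=P_S=\sigma_N^2$, $\sigma_{PS}^2=0.1$ and $p_d=0.8$, as in [1]. We consider a dense secondary cluster and a shadowed destination:
$$L=500,\quad q=0.01,\quad \sigma_{SS}^2=10,\quad \sigma_{PD}^2=\sigma_{SD}^2=0.005.$$
Then $c=20$, $a=1$, $w=1/e$ and $\theta=1/11$. A slot without holders has one interferer on average. The following values are analytical bounds.

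| Method | Sensing | Primary throughput |
|---|---|---|
| ARC | Individual | below $10^{-6}$ |
| O-ARC | Individual | above $0.25$ |
| ARC | Cooperative (majority rule) | above $0.49$ |

*1) ARC with IS:* We have $\Pr[M=2]>0.18$ and $\Pr[N=1\mid M=2]>0.35$, so $s_{ps,1}>0.06$. Also $s_{a,1}\le u_1=21e^{-20}<4.4\times10^{-8}$. By (3), $\mu_P\le s_{a,1}/s_{ps,1}<10^{-6}$.

*2) O-ARC with IS:* A slot has no interferer with probability above $0.36$. Such a slot leaves at least $100$ holders with probability above $0.99$. By (12), each later slot succeeds with probability above $0.99$. Hence $\mathbb E T\le1/(0.36\times0.99)+1/0.99<4$.

*3) ARC with CS:* Hoeffding's inequality gives $p_d^*\ge1-e^{-90}$ and $\Pr[\mathrm{Bin}(500,1/e)<100]<10^{-12}$. Since $u_{100}>0.999$, equation (3) gives $\mu_P>0.49$.

Thus freezing with individual sensing costs more than five orders of magnitude here. Either overhearing or cooperative sensing removes the collapse.

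## VII. Conclusion

In this paper, we bounded the cost of the frozen relay set in the symmetric model of [1]. Without secondary interference, ARC can lose almost all of the optimal primary throughput, but only when that optimum is at most about $2/5$. With individual imperfect sensing and a deeply shadowed destination, freezing raises the number of SUs needed for the optimal region from essentially linear in $c$ to $\exp((1+o(1))\tau)$. Bounded delay under ARC at fixed secondary load doubles this exponent.

The lower bound for frozen protocols does not cover schedulers that cap the number of secondary transmitters, or time-outs that reopen the relay set. We have not determined the leading constant of the remainder in Theorem 1, the behavior exactly at the thresholds, or the optimal region when $L/c$ tends to a finite limit of at least one.

## Appendix A: Bound on a Poisson sum

**Claim 4.** *Let $N$ be binomial with mean $x$. Let $0<r\le\min(1/4,\sqrt x)$ and $y=(\sqrt x-r)^2$. Then*
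$$\mathbb E[1/F_y(N);N\ge1]\le Cr^{-2}\ln(e/r).$$

*Proof:* If $y<1$, then $F_y(n)\ge1/e$ for all $n\ge1$, and the claim is immediate. Assume $y\ge1$.

*1) Reduction to a Poisson variable.* Put $\psi(n)=1/F_y(n)$ for $n\ge1$, and
$$\psi(0)=\psi(1)^2/\psi(2)=(1+y)\psi(1).$$
By (4), the ratio $F_y(n+1)/F_y(n)=1+f_y(n)/F_y(n)$ decreases in $n$. Hence $\psi$ is log-convex, and so convex, on $n\ge0$.

On the non-negative integers, a convex function is at least the affine function that agrees with it at $0$ and $1$. So replacing a Bernoulli summand of $N$ by a Poisson variable of the same mean cannot decrease $\mathbb E\psi(N)$. This is a classical comparison; see [13]. Replacing all summands gives
$$\mathbb E[\psi(N);N\ge1]\le\sum_{n\ge0}f_x(n)\psi(n).$$

The term $n=0$ is $(1+y)/x\le2$ times the term $n=1$. For $n>y$, we have $F_y(n)\ge\Pr[\Gamma_n>n]$. This probability is positive and tends to $1/2$, so the terms $n>y$ sum to at most $C$. It remains to treat $1\le n\le y$.

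*2) A bound on each term.* Sum by parts, using $(y-j)f_y(j)=y(f_y(j)-f_y(j-1))$ with $f_y(-1)=0$. This gives
$$\sum_{j<n}(y-j)f_y(j)=nf_y(n),$$
$$\sum_{j<n}(y-j)^2f_y(j)=(y-n+1)\,nf_y(n)+yF_y(n-1).$$
Let $h=nf_y(n)/F_y(n)=\mathbb E[y-K_y\mid K_y<n]$. Jensen's inequality gives $h^2\le(y-n+1)h+y$. Therefore
$$h\le y-n+1+\sqrt y\le y-n+2\sqrt y.$$

Next, $d=x-y$ satisfies $d\ge2r\sqrt y$, and
$$\frac{f_x(n)}{f_y(n)}=e^{-d}(1+d/y)^n\le e^{-d(y-n)/y}.$$
Combining the two bounds,
$$f_x(n)\psi(n)\le\frac{y-n+2\sqrt y}{n}\,e^{-2r(y-n)/\sqrt y}.$$

*3) Summation.* With $z=r\sqrt y$, the terms $n\le y/2$ sum to at most
$$3y(1+\ln y)e^{-r\sqrt y}=3r^{-2}z^2e^{-z}\big(1+2\ln z+2\ln(1/r)\big)\le Cr^{-2}\ln(e/r).$$
Putting $j=\lfloor y\rfloor-n$, the terms $y/2<n\le y$ sum to at most
$$\frac2y\sum_{j\ge0}(j+3\sqrt y)e^{-2rj/\sqrt y}\le\frac2y\Big(\frac y{4r^2}+\frac{3y}r\Big)\le Cr^{-2}.\qquad∎$$

## Appendix B: Derivation of Claim 2

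Let $x=\mathbb E N$. For $y\ge0$, put
$$\phi(y)=\Pr[\Gamma_N>y]=\Pr[N>K_y],$$
with $K_y$ independent of $N$. Let $Z=[c-aH]^+$. Since $\mathbb E u_N\le u_0+\mathbb E\phi(Z)$, the hypothesis gives
$$\mathbb E\phi(Z)\ge\tfrac12+s. \tag{B.1}$$
In particular, $s\le1/2$.

*1) A bound on $\phi$.* We use the theorem of Jogdeo and Samuels [14]: if a sum of independent Bernoulli variables has integer mean $j$, then $j$ is a median of the sum. For an integer $j>x$, apply it to $N+j-J$, where $J\sim\mathrm{Bin}(j,x/j)$ is independent of $N$. This gives $\Pr[N\le J]\ge1/2$. Letting $j\to\infty$ yields $\phi(x)\le1/2$.

By Fourier inversion and $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, for $y>0$,
$$f_y(n)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-y(1-\cos\omega)}\,d\omega\le\frac1{\sqrt y}.$$
Hence
$$0\le-\phi'(y)=\sum_{n\ge1}\Pr[N=n]f_y(n-1)\le y^{-1/2}.$$
Integrating, $\phi(y)\le\frac12+2[\sqrt x-\sqrt y]^+$ for all $y\ge0$.

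*2) Choice of a level.* Put $\Delta=[\sqrt x-\sqrt Z]^+$. As $\phi\le1$, we have $\phi(Z)\le\frac12+2\min(\Delta,\frac14)$. So (B.1) gives $\mathbb E\min(\Delta,\frac14)\ge s/2$. Consequently, some $r\in[s/4,1/4]$ satisfies
$$\Pr[\Delta\ge r]\ge\frac{s^2}{16r^2}. \tag{B.2}$$
Otherwise we would have
$$\mathbb E\min(\Delta,\tfrac14)\le\frac s4+\int_{s/4}^{1/4}\frac{s^2}{16r^2}\,dr<\frac s2.$$

*3) Conclusion.* By (B.2), $r\le\sqrt x$. Put $y=(\sqrt x-r)^2$, so that $\Delta\ge r$ exactly when $Z\le y$. If $Z\le y$ and $\Gamma_n>y$, then $aH+\Gamma_n>c$. Hence, for all $n\ge1$,
$$u_n\ge\frac{s^2}{16r^2}F_y(n).$$
Claim 4 and $r\ge s/4$ now give
$$\mathbb E[u_N^{-1};N\ge1]\le\frac{16r^2}{s^2}\cdot\frac{C\ln(e/r)}{r^2}\le Cs^{-2}\ln(e/s).\qquad∎$$

## References

[1] K. Kulkarni and A. Banerjee, "On stable throughput of cognitive radio networks with cooperating secondary users," arXiv:1607.08394, 2016.

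[2] O. Simeone, Y. Bar-Ness, and U. Spagnolini, "Stable throughput of cognitive radios with and without relaying capability," *IEEE Trans. Commun.*, vol. 55, no. 12, 2007.

[3] A. Fanous and A. Ephremides, "Stable throughput in a cognitive wireless network," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 3, 2013; arXiv:1205.1731.

[4] A. El Shafie, T. Khattab, A. El-Keyi, and M. Nafie, "Maximum secondary stable throughput of a cooperative secondary transmitter-receiver pair: Protocol design and stability analysis," arXiv:1206.6302, 2012.

[5] A. Papadopoulos, N. D. Chatzidiamantis, and L. Georgiadis, "Capacity and algorithms for a cognitive network with primary-secondary user cooperation," arXiv:1907.03444, 2019.

[6] B. Zhao and M. C. Valenti, "Practical relay networks: A generalization of hybrid-ARQ," *IEEE J. Sel. Areas Commun.*, vol. 23, no. 1, 2005.

[7] H.-L. Chiu, S.-H. Wu, and J.-H. Li, "Cooperative ARQs with opportunistic distributed space-time coding: Effective protocols and performance analysis," in *Proc. IEEE Information Theory Workshop*, 2010.

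[8] C.-K. Tseng and S.-H. Wu, "Effective protocols and channel quality control mechanisms for cooperative ARQ with opportunistic AF relaying," *IEEE Trans. Veh. Technol.*, 2018.

[9] P. R. Jelenković and J. Tan, "Can retransmissions of superexponential documents cause subexponential delays?" in *Proc. IEEE INFOCOM*, 2007.

[10] F. Baccelli and B. Błaszczyszyn, "A new phase transition for local delays in MANETs," in *Proc. IEEE INFOCOM*, 2010.

[11] T. Stahlbuhk, B. Shrader, and E. Modiano, "Throughput maximization in uncooperative spectrum sharing networks," arXiv:2008.01528, 2020.

[12] H. Takagi, *Queueing Analysis, Vol. 3: Discrete-Time Systems*. North-Holland, 1993.

[13] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, 1956.

[14] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, 1968.
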